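# Curvature in Outer Approximation: an Exponential Saving for Randomly Perturbed Convex MINLPs on Fine Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

Fletcher and Leyffer (1994) proposed adding second order information to the master programs of outer approximation. They expected it to pay when the discrete variables take many values and occur nonlinearly. This expectation is made precise and proved for convex MINLPs with Lipschitz Hessians whose linear costs and right hand sides are randomly perturbed.

An outer approximation algorithm with valid quadratic cuts is given, which requires a bound on the Lipschitz constants. On a uniform grid whose mesh is below an inverse polynomial threshold, it solves the perturbed problem exactly with at most four master programs, with high probability. Conversely, consider any well conditioned strongly convex objective on a fine grid, with its continuous minimizer inside the grid. With high probability, methods that prove optimality by tangent planes need exponentially many iterations. These include the quadratic algorithm of Fletcher and Leyffer.

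For arbitrary finite sets of assignments, the number of master programs is bounded, with high probability and up to logarithmic factors, by an exponential in the curvature that the cuts omit. For well conditioned pure integer problems without nonlinear constraints, the exponent is optimal up to a constant factor in the worst case over such sets. All bounds count master programs and subproblems, not running time.

**Key words:** mixed integer nonlinear programming, outer approximation, second order methods, smoothed analysis, lower bounds.

## 1 Introduction

In continuous optimization the value of second derivatives is well understood, through the local theory of Newton's method. For Mixed Integer Nonlinear Programs (MINLPs) a comparable theory is lacking. The difficulty is that two distant assignments can have almost equal cost, so that no approximate model can tell them apart. This paper shows that such near ties are rare, and deduces how much curvature information is worth.

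The problem to be considered is

$$
\mathrm P\quad\left\{\begin{array}{ll}\min\limits_{z=(x,y)} & g_0(z)-c^Tz\\ \text{subject to} & g_j(z)\le \xi,\quad j=1,\dots,m\\ & z\in Z=X\times Y\end{array}\right.
$$

where $x\in\mathbb R^n$, $y\in\mathbb R^p$ and $N=n+p$. The following assumptions are made.

**A1** $X$ is a nonempty polytope and $Y$ is a finite set with at least two points. The set $C=X\times\operatorname{conv}Y$ lies within distance $D$ of the origin.

**A2** The functions $g_0,\dots,g_m$ are convex and twice continuously differentiable. On $C$, $g_j$ has Lipschitz constant $G_j$ and $\nabla^2g_j$ has Lipschitz constant $M_j$. These constants are known.

**A3** The components of $c$ are independent normal variables with mean zero and variance $\sigma^2$. The scalar $\xi$ is independent of $c$ and uniform on $[0,\tau]$.

Assumption **A3** is a smoothed model in the sense of Spielman and Teng [16]: an arbitrary problem is chosen, and then its costs and its feasibility tolerance are perturbed. The algorithms are given the perturbed problem. Section 5 shows that some such assumption is necessary.

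Two lengths describe $Y$. Its *spacing* $h$ is the least distance between two of its points. Its *covering radius* $\rho$ is the greatest distance from a point of $\operatorname{conv}Y$ to $Y$. A uniform grid on a box has $\rho=h\sqrt p/2$. Integer variables with $R$ values each, scaled to a unit range, give $h=1/(R-1)$.

Outer approximation is due to Duran and Grossmann [9]. Fletcher and Leyffer [10] showed that it can visit every assignment, and responded by adding the Hessian of the Lagrangian to the master objective. Their cuts remain linear. Later second order methods include those of Kronqvist, Bernal and Grossmann [13] and Ghezzi et al. [11]. Valid quadratic cuts are used by Buchheim and Trieu [5] and Su et al. [18], and these are the closest algorithms to the one below. These papers give convergence proofs and numerical evidence. I know of no earlier iteration bound that shows a gain from curvature on a general class of nonquadratic problems.

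On the negative side, Hijazi, Bonami and Ouorou [12] give a ball for which $2^p$ linear cuts are needed. Worst case oracle bounds are also exponential in $p$ [3]. Dey, Dubey and Molinaro [7] prove exponential bounds for branch and bound on particular polytopes, including a randomly perturbed one. The lower bound for linear cuts given here concerns every well conditioned objective.

The paper is arranged as follows. Section 2 proves two lemmas on near-optimal points, neither of which depends on the number of assignments. Section 3 reformulates P and derives the cuts. Section 4 gives the algorithms. Four master programs suffice with high probability on polynomially fine grids (Theorem 2), and a bound for every finite $Y$ is proved (Theorem 4). The masters are mixed integer quadratically constrained programs (MIQCPs), which can be nonconvex, so a variant with convex masters is also analysed (Theorem 3). Section 5 treats pure integer problems with a strongly convex objective. It proves the exponential separation from linear cuts (Theorem 5 and Corollary 1) and the optimality of the exponent in Theorem 4 (Theorem 6).

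Throughout, $|\cdot|$ is the Euclidean norm, matrices carry the operator norm, and $a^+=\max(a,0)$. The density of the normal distribution with mean zero and covariance $s^2I$ is $\gamma_s$. A number $\epsilon\in(0,1)$ controls failure probabilities, and

$$
\omega=\frac{D\sqrt N}{\sigma},\qquad \delta=\frac{\epsilon}{4\omega}.
$$

## 2 Near-optimal points of perturbed problems

In this section $W\subset\mathbb R^N$ is any nonempty compact set within distance $D$ of the origin, and $F$ is any continuous function on $W$. Let $\Phi(z)=F(z)-c^Tz$, with $c$ as in **A3**, and let $\Phi^*=\min_W\Phi$.

The isolation lemmas of Beier and Vöcking [4] and Röglin and Vöcking [15] bound the gap between the two best solutions. Their bounds deteriorate with the range of the variables. What is needed here is quadratic growth, which for smooth programs is a generic property [17]. The next lemma quantifies it on an arbitrary set. Its proof is a discrete form of the sliding paraboloid argument behind Jensen's lemma [6].

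**Lemma 1** *With probability at least $1-\epsilon$ there is a point $z^*\in W$ such that*

$$
\Phi(z)\ge\Phi(z^*)+\delta|z-z^*|^2\qquad\forall z\in W. \tag{1}
$$

**Proof:** Suppose first that $W$ is finite. Let $u(c)$ minimize $F(z)-\delta|z|^2-c^Tz$ over $W$, with ties broken by a fixed ordering. Put $T(c)=c+2\delta u(c)$. Then

$$
F(z)-T(c)^Tz=\big[F(z)-\delta|z|^2-c^Tz\big]+\delta|z-u(c)|^2-\delta|u(c)|^2 .
$$

Hence (1) holds for the cost vector $T(c)$, with $z^*=u(c)$. In particular $T(c)$ determines $u(c)$, so $T$ is injective. It is also a translation on each of finitely many measurable pieces. The probability of (1) is therefore at least

$$
\int\gamma_\sigma(T(c))\,dc=\mathbb E\exp\Big(-\frac{2\delta c^Tu(c)+2\delta^2|u(c)|^2}{\sigma^2}\Big)\ge1-2\delta\omega-2\delta^2\omega^2\ge1-\epsilon ,
$$

where $\mathbb E|c|\le\sigma\sqrt N$ has been used.

In general, take increasing finite sets $W_k$ whose union is dense in $W$. With probability at least $1-\epsilon$, (1) holds on $W_k$ for infinitely many $k$. Any limit point of the corresponding minimizers satisfies (1) on $W$, by continuity. □

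When the error in the cuts exceeds the growth in (1), the competing points must be counted. This uses the estimate

$$
\int_{\mathbb R^N}\ \sup_{|v-u|\le a}\gamma_s(v)\,du\le\exp(a\sqrt N/s). \tag{2}
$$

To see it, note that $|v-u|\le a$ implies $|v|^2\ge|u|^2/(1+\lambda)-a^2/\lambda$ for each $\lambda>0$. The integral is thus at most $(1+\lambda)^{N/2}\exp(a^2/(2\lambda s^2))$, and $\lambda=a/(s\sqrt N)$ gives (2). Integrals of this kind are Wills functionals, and (2) is a case of a known bound for them [19].

**Lemma 2** *Let $\Delta,d>0$ and let $k$ be a positive integer. The probability that the set $S(c)=\{z\in W:\Phi(z)\le\Phi^*+\Delta\}$ contains $k$ points at mutual distances at least $d$ is at most*

$$
\sqrt{8/k}\ \exp(16\,\omega\Delta/d^2).
$$

**Proof:** Put $t=16\Delta/d^2$ and $s^2=t^2d^2/(8\ln2k)$, so that $e^{t\Delta/s^2}=\sqrt{2k}$. Consider

$$
I(c)=\int\max_{z\in S(c)}\gamma_s(u-c-tz)\,du .
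$$

Suppose that $S(c)$ contains $k$ points $z_1,\dots,z_k$ as described. A sample from the normal distribution centred at $c+tz_i$ is nearer to that centre than to the other $k-1$ centres with probability at least $1-k\,e^{-t^2d^2/(8s^2)}=\frac12$. Hence $I(c)\ge k/2$.

It remains to bound $\mathbb E\,I(c)$. The function $V(c)=\max_{z\in W}(c^Tz-F(z))$ is convex and has Lipschitz constant $D$. For $u\in\mathbb R^N$ let $\pi=\pi(u)$ minimize $tV(\pi)+\frac12|\pi-u|^2$. Then $u=\pi+tv$ for some $v\in\partial V(\pi)$, so $|u-\pi|\le tD$. For $z\in S(c)$,

$$
V(\pi)\ge V(c)-\Delta+z^T(\pi-c),\qquad V(c)\ge V(\pi)+v^T(c-\pi).
$$

Adding gives $(v-z)^T(\pi-c)\ge-\Delta$. Therefore

$$
|u-c-tz|^2=|\pi-c+t(v-z)|^2\ge|\pi-c|^2-2t\Delta ,
$$

and so $I(c)\le\sqrt{2k}\int\gamma_s(\pi(u)-c)\,du$. The map $\pi$ does not depend on $c$. Taking expectations and applying (2) with $a=tD$ gives

$$
\mathbb E\,I(c)\le\sqrt{2k}\int\gamma_{\sqrt{\sigma^2+s^2}}(\pi(u))\,du\le\sqrt{2k}\,e^{t\omega}.
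$$

Markov's inequality proves the lemma. □

## 3 Reformulation of P

As in Section 5 of [10], infeasible subproblems are avoided by an exact penalty function. Define

$$
\mathrm E\quad\Big\{\ \min_{z\in Z}\ \Phi(z)=g_0(z)-c^Tz+K\max_{1\le j\le m}(g_j(z)-\xi)^+
$$

with $K=2D(G_0+\sigma\sqrt N)/(\epsilon\tau)$. From now on $\Phi^*$ is the optimal value of E. A solution of E which is feasible in P solves P. The following lemma shows that $K$ is usually large enough, however fine $Y$ may be.

**Lemma 3** *The probability that P is feasible, but some solution of E is infeasible in P, is at most $\epsilon$.*

**Proof:** Fix $c$ and let $\psi(\xi)$ be the optimal value of E. This function is nonincreasing and Lipschitz. The values of $\xi$ for which P is feasible form a half-line. There $\psi$ lies between the extreme values of $g_0(z)-c^Tz$ on $Z$, which differ by at most $2D(G_0+|c|)$.

Suppose that $\psi$ is differentiable at $\xi$ and that a solution $z$ of E is infeasible in P. Near $\xi$, the penalty function at this $z$ is affine in the right hand side, with slope $-K$. It majorizes $\psi$ and equals it at $\xi$, so $\psi'(\xi)=-K$. Such points of the half-line therefore have measure at most $2D(G_0+|c|)/K$. Dividing by $\tau$ and averaging over $c$ proves the lemma. □

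It is convenient to write

$$
M=M_0+K\max_{j\ge1}M_j,\qquad G=G_0+\sigma\sqrt N/\epsilon+K\max_{j\ge1}G_j ,
$$

where the terms in $K$ are absent if $m=0$. It may be assumed that $M>0$.

The next step is to confine the search. Let $z^0=(x^0,y^0)$ minimize $\Phi$ over $C$. Let $\bar y$ be a point of $Y$ nearest to $y^0$, which for a product set is found by rounding. Put

$$
\Gamma=\Phi(x^0,\bar y)-\Phi(z^0).
$$

Let $B$ be a compact convex set containing $\{z\in C:\Phi(z)\le\Phi(z^0)+\Gamma\}$, and let $r=\max_{z\in B}|z-z^0|$. Every solution of E lies in $B$. Unless stated otherwise, $B$ is the smallest such box, which is found by solving $2N$ convex programs.

Lemma 1, applied to $W=C$ with $\xi$ fixed, gives (1) about $z^0$ with probability at least $1-\epsilon$. With the same probability $|c|\le\sigma\sqrt N/\epsilon$, and then $\Gamma\le G\rho$. Hence, with probability at least $1-2\epsilon$,

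$$
r\le\sqrt{NG\rho/\delta}. \tag{3}
$$

Now set

$$
H_j=\nabla^2g_j(z^0)-M_jrI,\qquad j=0,\dots,m,
$$

a diagonal shift like that of the $\alpha$BB method [1]. On $C\cap B$ the remainder $g_j(z)-\frac12z^TH_jz$ has a Hessian between $0$ and $2M_jrI$. *Only this remainder is linearized.* For $w\in C\cap B$ the result is

$$
g_{j,w}(z)=g_j(w)+\nabla g_j(w)^T(z-w)+\tfrac12(z-w)^TH_j(z-w).
$$

Let $\Phi_w$ be obtained from $\Phi$ by replacing each $g_j$ by $g_{j,w}$. Taylor's theorem gives $0\le g_j(z)-g_{j,w}(z)\le M_jr|z-w|^2$, and so

$$
0\le\Phi(z)-\Phi_w(z)\le Mr\,|z-w|^2\qquad\forall z,w\in C\cap B. \tag{4}
$$

The cuts of [10] are retained in order to prevent cycling. Let $\Lambda_w\le\Phi$ be obtained by replacing each $g_j$ by its tangent plane at $w$. Suppose that $w=(\hat x,y)$, where $\hat x$ solves the subproblem

$$
\mathrm{NSO}(y)\quad\Big\{\ \min_{x\in X}\Phi(x,y).
$$

The convex functions $\Lambda_w$ and $\Phi$ have the same value and directional derivatives at $w$. Therefore

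$$
\Lambda_w(x,y)\ge\Phi(w)\qquad\forall x\in X. \tag{5}
$$

## 4 The Algorithms

The master program at iteration $i$ is

$$
\mathrm Q^i\quad\left\{\begin{array}{lll}\min\limits_{z,\eta}&\eta\\ \text{subject to}&\eta\ge\Phi_{z^l}(z),&l=0,\dots,i-1\\ &\eta\ge\Lambda_{w^l}(z),&l=1,\dots,i-1\\ &z\in Z\cap B.\end{array}\right.
$$

Extra continuous variables for the maxima make this an MIQCP. It is convex if every $H_j$ is positive semidefinite. This is so if each $g_j$ is either linear or quadratic (with $M_j=0$), or strongly convex with modulus at least $M_jr$.

**Algorithm 1: Outer Approximation with Quadratic Cuts**

Initialization: compute $z^0$, $B$, $r$ and the $H_j$. Take $(x^0,\bar y)$ as the incumbent, with value UBD. Set $i=0$.

**REPEAT**

1. Set $i=i+1$ and solve $\mathrm Q^i$, giving $\eta^i$ and $z^i=(x^i,y^i)$.
2. **IF** $\eta^i\ge\mathrm{UBD}$ **THEN** stop and return the incumbent.
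3. Solve $\mathrm{NSO}(y^i)$, giving $w^i$. If $\Phi(w^i)<\mathrm{UBD}$, make $w^i$ the incumbent and update UBD.

**UNTIL** stopped.

**Theorem 1** *Under* **A1** *and* **A2**, *Algorithm 1 terminates at a solution of E for every $c$ and $\xi$. Under* **A3** *as well, the following holds with probability at least $1-\epsilon$. If $r\le\bar r$ and $9M\bar r\le\delta$, and if the positive integer $\ell$ satisfies*

$$
\bar r\,\Big(\frac{9M\bar r}{4\delta}\Big)^{\ell/2}<h, \tag{6}
$$

*then at most $\ell+1$ master programs are solved. In particular their number is then at most $2+\log_2^+(\bar r/h)$.*

**Proof:** The cuts are valid on $C\cap B$, which contains the solutions of E. Thus $\eta^i\le\Phi^*$, and the incumbent is optimal on exit. If $y^i=y^l$ for some $1\le l<i$, then (5) gives $\eta^i\ge\Phi(w^l)\ge\mathrm{UBD}$ and the algorithm stops. Termination follows because $Y$ is finite.

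For $0\le l<i$ it holds that $\Phi_{z^l}(z^i)\le\eta^i\le\Phi^*$. With $\theta=M\bar r$, (4) therefore gives

$$
\Phi(z^i)-\Phi^*\le\theta\,|z^i-z^l|^2 . \tag{7}
$$

Assume that (1) holds on $Z$. Put $d_i=|z^i-z^*|$ and $q=\sqrt{\theta/\delta}\le\frac13$. By (1) and (7), $d_i\le q(d_i+d_{i-1})$, whence $d_i\le\frac32q\,d_{i-1}$. Since $d_0\le\bar r$, (6) implies that $d_i<h$ for $i\ge\ell$. If iteration $\ell+1$ is reached, then $y^{\ell+1}=y^\ell=y^*$ and the algorithm stops. The last statement follows from $\frac32q\le\frac12$. □

The main result for P can now be stated. If the returned point violates a constraint, P is reported to be infeasible.

**Theorem 2** *Let* **A1** *to* **A3** *hold, and suppose that*

$$
81\,M^2NG\,\rho\le\delta^3 .
$$

*With probability at least $1-4\epsilon$, Algorithm 1 solves P, or correctly reports infeasibility, with at most*

$$
2+\tfrac12\log_2^+\frac{NG\rho}{\delta h^2}
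$$

*master programs. If also $\rho\le\alpha h$ and $130\,\alpha^4M^6(NG)^5\rho\le\delta^{11}$, then on the same event at most four master programs are solved.*

**Proof:** The conclusions of Lemma 3, (3) and Theorem 1 hold together with probability at least $1-4\epsilon$. Take $\bar r=\sqrt{NG\rho/\delta}$. The first hypothesis is then $9M\bar r\le\delta$, which gives the first bound. For $\ell=3$, the fourth power of (6) reads

$$
(9/4)^6M^6(NG\rho)^5<\delta^{11}h^4 .
$$

This follows from the further hypotheses, because $(9/4)^6<130$. □

A uniform grid has $\alpha=\sqrt p/2$. Both conditions then hold once $1/h$ exceeds a fixed polynomial in $N$, $D$, the Lipschitz constants, $1/\sigma$, $1/\tau$ and $1/\epsilon$. The degree of this polynomial is large. A much milder condition is obtained in Section 5 for strongly convex problems. Theorem 2 itself needs neither strong convexity nor a constraint qualification.

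Nonconvex masters can be avoided at the price of solving more of them.

**Algorithm 2: Convex Master Programs**

Initialization: compute the box $B$.

**REPEAT**

1. Let $d$ be the diameter of $B$ and choose $w\in Z\cap B$. Form $\Psi$ from $\Phi$ by replacing each $g_j$ by its second order Taylor polynomial at $w$.
2. Compute $\eta=\min_{Z\cap B}\Psi$.
3. Replace $B$ by the smallest box containing $\{z\in Z\cap B:\Psi(z)\le\eta+Md^3/3\}$.

**UNTIL** the diameter of $B$ is less than $h$. Solve $\mathrm{NSO}(y)$ for the one remaining assignment.

Each round requires $2N+1$ convex MIQCPs.

**Theorem 3** *Let* **A1** *to* **A3** *hold and let $144N^3M^2G\rho\le\delta^3$. With probability at least $1-3\epsilon$, Algorithm 2 solves E in $O\big(1+\log\log(3+\delta/(NMh))\big)$ rounds.*

**Proof:** On $Z\cap B$, $|\Psi-\Phi|\le e=Md^3/6$. Step 3 therefore retains every solution of E, and every point of the set in step 3 has $\Phi\le\Phi^*+4e$.

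Assume (3), and (1) on $Z$. The new diameter $d'$ then satisfies $d'^2\le16Ne/\delta$. In terms of $u=3NMd/\delta$ this gives $u'\le u^{3/2}$. Initially $d\le2r$, so $u\le\frac12$ by (3) and the hypothesis. After $t$ rounds $u\le2^{-(3/2)^t}$, and the algorithm stops once $u<3NMh/\delta$. □

The order $3/2$ is the one found by Anitescu [2] for degenerate continuous programs.

Theorem 1 requires the omitted curvature $M\bar r$ to be small compared with $1/\omega$. The next result has no such restriction, and applies to every finite $Y$, including zero–one variables.

**Theorem 4** *Let* **A1** *to* **A3** *hold. Fix $\bar r>0$, and put $\theta=M\bar r$ and*

$$
J=1+\Big\lfloor\log_2^+\frac{\theta\bar r^2}{\delta h^2}\Big\rfloor .
$$

*With probability at least $1-2\epsilon$, either $r>\bar r$ or the number of master programs solved by Algorithm 1 is at most*

$$
2+8J^3\epsilon^{-2}\exp(64\,\theta\omega).
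$$

**Proof:** Assume that (1) holds on $Z$. Discard the last iteration, and the at most one other iteration with $y^i=y^*$. For the remaining iterations, (1) and (7) with $l=0$ show that $\Delta_i=\Phi(z^i)-\Phi^*$ satisfies

$$
\delta h^2\le\Delta_i\le\theta\bar r^2<2^J\delta h^2 .
$$

For $\nu=1,\dots,J$, let class $\nu$ consist of the iterates with $2^{\nu-1}\delta h^2\le\Delta_i<2^\nu\delta h^2$. By (7), two of its members are at least $d$ apart, where $d^2=2^{\nu-1}\delta h^2/\theta$.

Apply Lemma 2 with $\xi$ fixed and $\Delta=2^\nu\delta h^2$, so that $\Delta/d^2=2\theta$. Except with probability $\epsilon/J$, the class has fewer than $8J^2\epsilon^{-2}e^{64\theta\omega}$ members. Summing over $\nu$ proves the theorem. □

The count is thus controlled by the single number $\theta\omega$. For tangent planes, the constant in (7) is the curvature of the problem itself, and refining the grid does not reduce it. For the quadratic cuts it tends to zero with the covering radius. A similar distinction between second and third order bounds occurs in the cluster problem of continuous global optimization [8].

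## 5 Strongly convex problems and lower bounds

This section concerns the class that contains the worst case example of [10].

**A4** $n=m=0$, and $\mu I\preceq\nabla^2g_0\preceq LI$ on $\mathbb R^p$, where $\mu>0$ is known. Write $\kappa=L/\mu$.

Under **A4**, $B$ is taken to be the ball about $z^0$ of radius $r=2\sqrt{\Gamma/\mu}$. Let $y^c$ be the minimizer of $\Phi$ over $\mathbb R^p$. If $y^c\in\operatorname{conv}Y$, then $\nabla\Phi(z^0)^T(\bar y-z^0)=0$. The same is true if $Y$ is a product set, since rounding does not move a coordinate that is at a bound. In either case $\Gamma\le L\rho^2/2$, so that

$$
r\le\rho\sqrt{2\kappa}. \tag{8}
$$

If $Mr\le\mu/2$, the master simplifies. Then $H_0\succeq\frac\mu2I$, so the cuts $\Lambda_w$ are redundant. The constraint $z\in B$ is also redundant, because $\Phi_{z^0}>\Phi(z^0)+\Gamma$ on $C\setminus B$. The remaining cuts share one quadratic part, which can be moved to the objective. The master is then a convex mixed integer quadratic program (MIQP) with linear cuts, as in [10]. It differs from that of [10] in cutting $\Phi(y)-\frac12y^TH_0y$ instead of $\Phi$. The next theorem shows that this difference is decisive.

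**Theorem 5** *Let* **A3** *and* **A4** *hold. Let $Y=h\mathbb Z^p\cap[-1,1]^p$, where $1/h$ is an integer and $h\le\sigma/(10L)$. With probability at least $1-e^{-p/12}$ the following holds. If $y^c\in[-1,1]^p$, then every cover of $Y$ by convex sets on which $\Phi\ge\frac12(\Phi(y^c)+\Phi^*)$ has at least*

$$
\exp\big(p/(25\kappa^2)\big)
$$

*members.*

**Proof:** First it is shown that the gap $\Gamma^*=\Phi^*-\Phi(y^c)$ is unlikely to be small. Every $y$ satisfies $\Phi(y)-\Phi(y^c)\ge|\nabla g_0(y)-c|^2/(2L)$. So if

$$
\Gamma^*\le\frac{\mu^2h^2p}{50L}, \tag{9}
$$

then $c$ lies in one of the balls $U_y$, $y\in Y$, with centre $\nabla g_0(y)$ and radius $\mu h\sqrt p/5$. Each has volume at most $(2\pi e/25)^{p/2}(\mu h)^p$.

Let $E_y$ be the image under $\nabla g_0$ of the open cube of side $h$ centred at $y$. The sets $E_y$ are disjoint and have volume at least $(\mu h)^p$. Every point of $E_y$ is within $a=Lh\sqrt p$ of every point of $U_y$. Hence

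$$
\Pr(c\in U_y)\le\Big(\frac{2\pi e}{25}\Big)^{p/2}\int_{E_y}\sup_{|v-u|\le a}\gamma_\sigma(v)\,du .
$$

Summing and using (2), the probability of (9) is at most $(2\pi e/25)^{p/2}e^{p/10}\le e^{-p/12}$.

Now suppose that (9) fails. Put $t^2=\Gamma^*/L$, which exceeds $h^2p/(50\kappa^2)$. On the open ball of radius $t$ about $y^c$, $\Phi<\Phi(y^c)+\Gamma^*/2$. Each set of the cover misses this ball, so it lies in a halfspace $\{y:v^T(y-y^c)\ge t\}$ with $|v|=1$.

Round each coordinate of $y^c$ independently to an adjacent grid value, preserving its mean. The result lies in $Y$. By Hoeffding's inequality, it lies in a given one of these halfspaces with probability at most $e^{-2t^2/h^2}\le e^{-p/(25\kappa^2)}$. The theorem follows. □

Linear outer approximation, Generalized Benders Decomposition and the quadratic algorithm of [10] add one tangent plane per iteration to such a problem. They stop only when the halfspaces on which these planes reach UBD cover $Y$. The leaves of an NLP based branch and bound tree also form a cover as in Theorem 5, whatever linear disjunctions are used. The theorem does not apply to linear cuts in a lifted space, as used in [12, 14].

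**Corollary 1** *Let* **A1** *to* **A4** *hold, with $Y$ as in Theorem 5 and*

$$
h\le\min\Big\{\frac{\sigma}{10L},\ \frac{\epsilon\min(\sigma,\mu)}{26M\sqrt\kappa\,p^{3/2}}\Big\}.
$$

*With probability at least $1-\epsilon-e^{-p/12}$ both of the following hold.*

*(i) Algorithm 1 solves P with at most $2+\frac12\log_2(\kappa p)$ convex MIQPs.*

*(ii) If $y^c\in[-1,1]^p$, each of the four methods just named needs at least $\exp(p/(25\kappa^2))$ iterations or leaves.*

**Proof:** Take $D=\sqrt p$, so that $\delta=\epsilon\sigma/(4p)$. By (8), $r\le\bar r=h\sqrt{\kappa p/2}$. The bound on $h$ gives $9M\bar r\le\delta$ and $M\bar r\le\mu/2$. Now apply Theorems 1 and 5. □

The condition in (ii) holds with probability at least $1-e^{-p/2}$ if, for example, $\nabla g_0(0)=0$ and $\sigma\le\mu/(2\sqrt p)$.

It remains to ask whether another algorithm could do substantially better than Theorem 4 when $Y$ is coarser. Consider algorithms that learn about $g_0$ only through *calls*. A call names a nonempty compact convex set. It returns the minimizer of $\Phi$ on that set, together with the germ of $g_0$ there, and hence all its derivatives. Function evaluations and NLP relaxations are both calls, and all other computation is free. An algorithm is *correct* if it solves P for every $c$ and every $g_0$ satisfying **A2** and **A4** with $\mu=\frac12$, $L=2$ and $M_0=M$.

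**Theorem 6** *There is an absolute constant $\beta>0$ with the following property. Let $0<\rho_0\le1$, $0<M\le1/\rho_0$ and $\sigma=1$. For every $p$ there is a set $Y$ in the ball of radius $3\sqrt p$, with $\rho\le\rho_0$ and $h\ge\rho_0/6$, such that for $g_0(y)=\frac12|y|^2$ the following holds with probability at least $\frac12$. The point $y^c$ lies in $\operatorname{conv}Y$, and every correct algorithm makes at least*

$$
\tfrac1{24}\exp(\beta M\rho_0\,p)-1
$$

*calls.*

**Proof:** Let $b(v)=((1-|v|^2)^+)^4$. The operator norms of its second and third derivatives are bounded by an absolute constant $C_0\ge1$. Put

$$
a=\rho_0/3,\qquad u=\frac{Ma}{300C_0},\qquad \lambda=(1+u)^p .
$$

Since $\lambda\ge e^{up/2}$, it suffices to prove the lower bound $\lambda/24-1$.

Take a Poisson process in the ball of radius $3\sqrt p$, with one point on average in a ball of radius $a$. Keep only those points that have no other point within $a/2$. Then repeatedly add a point of the ball at distance at least $3a$ from all points so far chosen, until none remains. The resulting set $Y$ has the stated spacing, and every point of the ball is within $\rho_0$ of it. Consequently $\operatorname{conv}Y$ contains the ball of radius $2\sqrt p$.

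Here $y^c=c$, and $|c|\le2\sqrt p$ with probability at least $\frac34$. This settles the case $\lambda<24$. Otherwise fix such a $c$ and consider three events.

1. No Poisson point lies within $(1-u)a$ of $c$. This fails with probability at most $(1-u)^p\le1/\lambda$.
2. At least $\lambda/2$ Poisson points lie within $(1+u)a$ of $c$. These are called *candidates*. By Chebyshev's inequality this fails with probability at most $4/\lambda$.
3. Every candidate is kept. The expected number of discarded candidates is at most $\lambda2^{-p}\le1/\lambda$.

All three hold with probability at least $\frac34$. By Fubini's theorem there is a fixed outcome of the process for which they hold, together with $|c|\le2\sqrt p$, for a set of $c$ of probability at least $\frac9{16}$.

For such a $c$, every added point is at least $3a-(1+u)a>a$ from $c$. Since $\Phi(y)=\frac12|y-c|^2-\frac12|c|^2$, each candidate $y$ satisfies

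$$
\Phi(y)-\Phi^*\le\tfrac12a^2\big((1+u)^2-(1-u)^2\big)=2ua^2 .
$$

With $s=a/5$, define

$$
g^y(v)=\tfrac12|v|^2-\frac{Ms^3}{C_0}\,b\Big(\frac{v-y}{s}\Big).
$$

The Hessian of $g^y$ has Lipschitz constant $M$ and differs from $I$ by at most $Ms\le\frac12$. So $g^y$ is admissible. Because $Ms^3/C_0>2ua^2$, the unique solution of P for $g^y$ is $y$.

Run a correct algorithm on $\frac12|\cdot|^2$. Suppose that no call returns a point within $s$ of a candidate $y$. Then $g^y$ agrees with $\frac12|\cdot|^2$ near every returned point. A local minimizer of a strictly convex function is its unique global minimizer, so every call has the same answer for $g^y$. The algorithm must therefore return $y$. This can be so for at most one candidate. The closed balls of radius $s$ about the candidates are disjoint, so at least $\lambda/2-1$ calls are made. □

For the sets in Theorem 6, $\omega=3p$ and $\kappa=4$. By (8) and Theorem 4, with probability at least $1-2\epsilon$ Algorithm 1 makes

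$$
O\big(\epsilon^{-2}\log^3(2p/\epsilon)\big)\,\exp\big(O(M\rho_0\,p)\big)
$$

calls whenever $y^c\in\operatorname{conv}Y$. The two exponents agree up to a constant factor. In this setting the cost passes from polylogarithmic at $M\rho_0\approx1/p$ to exponential in $p$ at $M\rho_0\approx1$, and access to higher derivatives cannot change the order of the exponent. This optimality is over all sets of given covering radius. It is not claimed for the uniform grid, nor for problems with nonlinear constraints.

Finally, the last paragraph of the proof shows why **A3** cannot be dropped. Take the grid of Theorem 5, with $g_0(y)=\frac12|y|^2$ and $c=(h/2,\dots,h/2)$. There are $2^p$ solutions, and an arbitrarily shallow bump of radius $h/3$ makes any one of them unique. Every correct algorithm then needs $2^p-1$ calls, however fine the grid.
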